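# A short proof of the Bahadur representation for residuals in nonparametric autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract** Müller, Schick and Wefelmeyer obtained a uniform stochastic expansion for a weighted empirical distribution function of local linear residuals in a stationary first-order nonparametric autoregression. We give a short proof that needs neither sharp uniform rates for the smoother nor entropy bounds for smoothness classes. It rests on mean square bounds, integration by parts and piecewise linear approximation. We keep their estimator and bandwidth, their smoothness and growth conditions on the autoregression function, and their positive innovation density with Hölder exponent above 1/3. Their moment of order above 8/3 is reduced to a finite variance, and their three continuous derivatives of the kernel to two.

**Keywords** Residual empirical process · Local linear smoother · Bahadur representation · Martingale inequality

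**Mathematics Subject Classification** 62M05 · 62M10 · 62G30

## 1 Introduction

The innovations of a time series are not observed, so their distribution has to be estimated from residuals. For parametric autoregression the resulting empirical process is well understood; see [3,8] and the monograph [7]. A nonparametric fit converges more slowly than at the root-n rate, and it is then less clear that the distribution function can still be estimated at that rate. For regression with independent observations this is shown in [1,9]. For nonparametric autoregression it is due to Müller, Schick and Wefelmeyer [10]. Heteroscedastic time series are treated in [4]. Selk and Neumeyer [12] obtain a sequential version for Nadaraya–Watson residuals under stronger smoothness assumptions, working, as [10] do, with uniform convergence rates and covering numbers.

This note gives a simpler proof of the theorem in [10]. Let $X_0,\dots,X_n$ be observations from a stationary process with

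$$X_j=r(X_{j-1})+\varepsilon_j,\quad j\in\mathbb Z.$$

Each innovation $\varepsilon_j$ is independent of the past and has distribution function $F$ and density $f$. The model is subject to two conditions.

(F) The innovations are centered with variance $\sigma^2<\infty$. Their density $f$ is everywhere positive and Hölder with an exponent $\xi\in(1/3,1]$.

(R) The derivative $r''$ exists and is bounded, and there are constants $c<1$ and $d$ with $|r(x)|\le c|x|+d$ for all $x$.

The distribution function $G$ of $X_0$ then has the positive density

$$g(y)=E[f(y-r(X_0))],\quad y\in\mathbb R. \tag{1.1}$$

Given a kernel $K$ and a bandwidth $c_n$, the local linear smoother $\hat r(x)$ is the first coordinate of a pair $(\beta_0,\beta_1)$ minimizing

$$\sum_{j=1}^n\Big(X_j-\beta_0-\beta_1\frac{X_{j-1}-x}{c_n}\Big)^2K\Big(\frac{X_{j-1}-x}{c_n}\Big).$$

The residual $\hat\varepsilon_j=X_j-\hat r(X_{j-1})$ is retained only if $X_{j-1}$ lies in an interval $I_n=[a_n,b_n]$. More precisely, fix $\gamma>0$. Let $w_n$ be the continuous function that equals 0 outside $I_n$, equals 1 on $[a_n+\gamma,b_n-\gamma]$, and is linear on the two remaining pieces. The estimator of [10] and its counterpart for the innovations are

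$$\hat{\mathbb F}(t)=\frac{\sum_{j=1}^n w_n(X_{j-1})\mathbf 1[\hat\varepsilon_j\le t]}{\sum_{j=1}^n w_n(X_{j-1})},\qquad \mathbb F(t)=\frac1n\sum_{j=1}^n\mathbf 1[\varepsilon_j\le t].$$

The kernel and the intervals are chosen as follows.

(K) The kernel is a centered probability density that vanishes outside $[-1,1]$ and has two continuous derivatives on $\mathbb R$.

(I) We have $a_n\to-\infty$, $b_n\to\infty$ and $\liminf_n\,(\log n)\inf_{x\in I_n}g(x)>0$.

**Theorem 1** *Under* (F), (R), (K) *and* (I), *and with* $c_n\sim(n\log n)^{-1/4}$,

$$\sup_{t\in\mathbb R}\Big|\hat{\mathbb F}(t)-\mathbb F(t)-f(t)\frac1n\sum_{j=1}^n\varepsilon_j\Big|=o_p(n^{-1/2}).$$

This contains Theorem 1 of [10], which assumes in addition a finite moment of order greater than 8/3 and a third continuous derivative of $K$.

The proof in [10] splits $\hat r-r$ into a smooth part and a remainder, and derives uniform rates for the smooth part and two of its derivatives. This takes a truncation of the innovations, exponential bounds for kernel sums and a tightness criterion. Two entropy arguments over Hölder balls follow, one for the empirical process and one for the sample average of the smooth part. Three observations let us do without these steps.

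First, it suffices to bound $\hat r-r$ and its first two derivatives in $L_2$. The smoother reproduces straight lines, and this reduces all three bounds to one martingale variance.

Second, an integration by parts turns the sample average of $\hat r-r$ into an integral against $g$. This takes the place of the second entropy argument.

Third, the $L_2$ bound on the second derivative makes $\hat r-r$ linear on each of about $n^{1/3}$ cells, up to an *average* error $o_p(n^{-1/2})$. An average error is all that the empirical process requires. So the first entropy argument reduces to counting rounded slopes and intercepts.

Several ingredients are borrowed. From [10] we keep the decomposition into a martingale and its compensator, the combination of monotonicity with an exponential bound, and the replacement of the design matrix by its mean. The martingale argument that ends Sect. 4 is also theirs. Lemma 1 is a standard consequence of the supermartingale method of Freedman [5]. Piecewise polynomial approximation under integral smoothness conditions goes back to [2], and bounding a kernel estimator through integration by parts to [11]. Lemma 3, whose content is stated without proof in [10], uses the classical dyadic argument; see [7,8] for general results on randomly weighted empirical processes. The only result we quote without proof is Harris' ergodic theorem. It supplies the geometric ergodicity on which [10] also rely.

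Section 2 derives Theorem 1 from four estimates. The two that do not involve the smoother are proved in Sect. 3, and the other two in Sect. 4.

## 2 Proof of Theorem 1

We start with an elementary maximal inequality. Write $E_j$ for conditional expectation given $X_0,\dots,X_j$.

**Lemma 1** *For $i=1,\dots,N$ and $j=1,\dots,n$, let $Y_{ij}$ be a measurable function of $X_0,\dots,X_j$ with $|Y_{ij}|\le1$. Put $T_i=\sum_j(Y_{ij}-E_{j-1}Y_{ij})$ and $V_i=\sum_jE_{j-1}Y_{ij}^2$. Then*

$$E\max_{i\le N}\big(|T_i|-\lambda V_i\big)\le\frac{\log(2N)}{\lambda},\quad 0<\lambda\le1.$$

*Proof* Since $e^y\le1+y+y^2$ for $|y|\le1$, we have

$$E_{j-1}\exp(\pm\lambda Y_{ij})\le\exp\big(\pm\lambda E_{j-1}Y_{ij}+\lambda^2E_{j-1}Y_{ij}^2\big).$$

By successive conditioning, each of the $2N$ variables $\exp(\pm\lambda T_i-\lambda^2V_i)$ has mean at most 1. Their maximum therefore has mean at most $2N$. Now apply Jensen's inequality. □

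From now on the assumptions of Theorem 1 are in force and $n$ is large. We abbreviate

$$h=c_n,\quad I=I_n,\quad w=w_n,\quad w_j=w(X_{j-1}),\quad \Delta=\hat r-r.$$

Let $\bar W$ and $\bar\varepsilon$ be the averages of $w_1,\dots,w_n$ and $\varepsilon_1,\dots,\varepsilon_n$. Let $\mathbb G$ denote the empirical distribution function of $X_0,\dots,X_{n-1}$, and also the corresponding measure. We use $|\cdot|$ for the Euclidean norm of vectors and matrices, and set

$$\|\phi\|=\Big(\int_I|\phi(x)|^2\,dx\Big)^{1/2}.$$

The letter $C$ stands for constants that depend neither on $n$ nor on the point $x$ under consideration. We write $Y_n=\tilde O_p(y_n)$ if $Y_n=O_p(y_n\log^kn)$ for some fixed $k$.

A Hölder density is bounded. Let $L$ bound both $f$ and its Hölder constant. By (1.1), $L$ does the same for $g$. By (I), we have $1/g\le C\log n$ on $I$. Since $g$ integrates to one, the length of $I$ is at most $C\log n$.

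Here are the four estimates. Lemma 2 in Sect. 3 gives

$$\|\mathbb G-G\|=\tilde O_p(n^{-1/2}),\qquad D:=\sup_x|\mathbb G(x)-G(x)|=O_p(n^{-1/3}). \tag{2.1}$$

Lemma 3 in the same section shows that the weights are negligible:

$$\bar W=1+o_p(1),\qquad\sup_t\Big|\frac1n\sum_{j=1}^nw_j\mathbf 1[\varepsilon_j\le t]-\bar W\,\mathbb F(t)\Big|=o_p(n^{-1/2}). \tag{2.2}$$

By Lemma 4 in Sect. 4, there is an event with probability tending to one on which $\Delta$ has a bounded second derivative on $I$. We work on this event. The same lemma gives

$$\|\Delta\|=\tilde O_p(n^{-3/8}),\qquad\|\Delta'\|=\tilde O_p(n^{-1/8}),\qquad\|\Delta''\|=\tilde O_p(n^{1/8}) \tag{2.3}$$

and

$$\int w\Delta\,dG=\bar\varepsilon+o_p(n^{-1/2}). \tag{2.4}$$

For a function $\phi$ on $I$ define

$$S(\phi)=\frac1n\sum_{j=1}^nw_j\mathbf 1[\varepsilon_j\le\phi(X_{j-1})],\qquad\bar S(\phi)=\frac1n\sum_{j=1}^nw_jF(\phi(X_{j-1})),$$

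where terms with $X_{j-1}\notin I$ are zero. Put $H=S-\bar S$ and $|\phi|_n=\int w|\phi|\,d\mathbb G$. The functional $S$ is nondecreasing in $\phi$, and

$$|\bar S(\phi)-\bar S(\psi)|\le L|\phi-\psi|_n. \tag{2.5}$$

We shall prove

$$\sup_t|\bar S(t+\Delta)-\bar S(t)-f(t)\bar\varepsilon|=o_p(n^{-1/2}), \tag{2.6}$$

$$\sup_t|H(t+\Delta)-H(t)|=o_p(n^{-1/2}). \tag{2.7}$$

Since $\bar W\hat{\mathbb F}(t)=S(t+\Delta)$, these two relations and (2.2) yield, uniformly in $t$,

$$\bar W\big(\hat{\mathbb F}(t)-\mathbb F(t)\big)=f(t)\bar\varepsilon+o_p(n^{-1/2}).$$

The theorem follows on dividing by $\bar W=1+o_p(1)$, because $f$ is bounded and $\bar\varepsilon=O_p(n^{-1/2})$.

*Proof of* (2.6). The function $w$ is Lipschitz with constant $1/\gamma$ and vanishes at the endpoints of $I$. For continuously differentiable $\phi$, random or not, integration by parts therefore gives

$$\int w\phi\,d\mathbb G=\int w\phi\,dG-\int_I(\mathbb G-G)(w\phi)'\,dx.$$

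For $\phi=\Delta$ the last integral is bounded in absolute value by $\|\mathbb G-G\|(\|\Delta\|/\gamma+\|\Delta'\|)$. This is $\tilde O_p(n^{-5/8})$ by (2.1) and (2.3). Hence (2.4) implies

$$\int w\Delta\,d\mathbb G=\bar\varepsilon+o_p(n^{-1/2}). \tag{2.8}$$

For $\phi=\Delta^2$ we get

$$\int w\Delta^2\,d\mathbb G\le L\|\Delta\|^2+D\big(\|\Delta\|^2/\gamma+2\|\Delta\|\,\|\Delta'\|\big)=\tilde O_p(n^{-3/4}). \tag{2.9}$$

We have $|F(t+s)-F(t)-sf(t)|\le L|s|^{1+\xi}$ for all $s$ and $t$, and the measure $w\,d\mathbb G$ has mass at most one. Thus Hölder's inequality yields

$$\sup_t\Big|\bar S(t+\Delta)-\bar S(t)-f(t)\int w\Delta\,d\mathbb G\Big|\le L\Big(\int w\Delta^2\,d\mathbb G\Big)^{(1+\xi)/2}=\tilde O_p(n^{-3(1+\xi)/8}).$$

As $\xi>1/3$, this is $o_p(n^{-1/2})$. Together with (2.8) it proves (2.6). □

*Proof of* (2.7). Partition $I$ into $m=\lceil n^{1/3}\rceil$ intervals $J$ with left endpoints $x_J$ and common length $\delta\le Cn^{-1/3}\log n\le1$. Let $\mathscr L$ consist of the functions that on each $J$ have the form $p_J+q_J(x-x_J)$, where $p_J$ and $q_J$ are multiples of $1/n$ in $[-2n,2n]$. Continuity is not required. There are $(4n^2+1)^{2m}$ such functions.

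Apply Lemma 1 with $\lambda=n^{-1/7}$ to the variables

$$w_j\big(\mathbf 1[\varepsilon_j\le\phi(X_{j-1})]-\mathbf 1[\varepsilon_j\le\psi(X_{j-1})]\big),$$

indexed by the pairs $(\phi,\psi)\in\mathscr L^2$. Their conditional second moments sum to at most $nL|\phi-\psi|_n$. Hence

$$R_n=\max_{\phi,\psi\in\mathscr L}\big(|H(\phi)-H(\psi)|-\lambda L|\phi-\psi|_n\big)$$

has mean at most $Cm\log n/(n\lambda)$. The choice $\phi=\psi$ shows that $R_n\ge0$. So Markov's inequality gives $R_n=\tilde O_p(n^{-11/21})$.

Since $I$ has length at least one, $\sup_I|\phi|\le\int_I(|\phi|+|\phi'|)\,dx$ for absolutely continuous $\phi$. By this, (2.3) and Chebyshev's inequality, the four quantities

$$\sup_I|\Delta|,\qquad\sup_I|\Delta'|,\qquad\int_I|\Delta''|\,dx,\qquad\max_{j\le n}|\varepsilon_j|$$

are at most $n/4$ with probability tending to one. We assume that they are. For $|t|>n$ we then have $S(t+\Delta)=S(t)$, and therefore

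$$|H(t+\Delta)-H(t)|\le P(|\varepsilon_1|>n/4)\le16\sigma^2/n^2.$$

Now let $|t|\le n$. On $J$, the function $t+\Delta$ differs from its tangent at $x_J$ by at most $d_J=\delta\int_J|\Delta''|\,dx$. Round the slope of this tangent to a multiple of $1/n$. Then move its value at $x_J$ down, respectively up, by $d_J+1/n$, and round it in the same direction. This produces $\phi^-,\phi^+\in\mathscr L$ with

$$\phi^-\le t+\Delta\le\phi^+\quad\text{and}\quad\phi^+-\phi^-\le2d_J+4/n\quad\text{on each }J.$$

Since $\mathbb G(J)\le L\delta+2D$, summation over the cells gives

$$|\phi^+-\phi^-|_n\le\eta:=2\delta(L\delta+2D)\int_I|\Delta''|\,dx+\frac4n.$$

By (2.1) and (2.3), $\eta=\tilde O_p(n^{-2/3+1/8})=\tilde O_p(n^{-13/24})$.

Let $t^-,t^+\in\mathscr L$ be the constants obtained by rounding $t$ down and up to multiples of $1/n$. Monotonicity of $S$ and (2.5) show that

$$H(\phi^-)-H(t^+)-2L\eta\le H(t+\Delta)-H(t)\le H(\phi^+)-H(t^-)+2L\eta.$$

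Both $|\phi^--t^+|_n$ and $|\phi^+-t^-|_n$ are at most $|\Delta|_n+2\eta$, and $|\Delta|_n=\tilde O_p(n^{-3/8})$ by (2.9). The definition of $R_n$ now gives

$$\sup_{|t|\le n}|H(t+\Delta)-H(t)|\le R_n+\lambda L|\Delta|_n+4L\eta=\tilde O_p\big(n^{-11/21}+n^{-29/56}+n^{-13/24}\big).$$

Each of $11/21$, $29/56$ and $13/24$ exceeds $1/2$. This proves (2.7), and with it Theorem 1. □

## 3 Technical details

We use Harris' theorem in the following form; see Theorems 1.2 and 3.2 in [6]. Let $\Pi$ be a Markov kernel, and let $V\ge0$ be a finite measurable function with $\Pi V\le cV+b$ for constants $c<1$ and $b$. Suppose that for each $s>0$ the measures $\Pi(x,\cdot)$ with $V(x)\le s$ are bounded below by a common nonzero measure. Then $\Pi$ has a unique invariant distribution $\pi$, the function $V$ is $\pi$-integrable, and there are $C$ and $\rho<1$ such that

$$\Big|\Pi^k\phi(x)-\int\phi\,d\pi\Big|\le C\rho^k(1+V(x))\sup|\phi|$$

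for all $k$, all $x$ and all bounded measurable $\phi$.

**Lemma 2** *There is a constant $C$ such that every bounded measurable $\phi$ satisfies*

$$\operatorname{Var}\Big(\int\phi\,d\mathbb G\Big)\le\frac Cn\sup|\phi|^2. \tag{3.1}$$

*Moreover,* (2.1) *holds.*

*Proof* Take $V(x)=|x|$. The drift condition holds by (R), with $b=d+E|\varepsilon_1|$. The transition density $f(y-r(x))$ is positive and continuous, hence bounded away from zero for $|x|\le s$ and $0\le y\le1$. So Harris' theorem applies and gives

$$|\operatorname{Cov}(\phi(X_0),\phi(X_k))|\le C\rho^k\sup|\phi|^2.$$

Summing the covariances proves (3.1).

In particular, $E(\mathbb G(x)-G(x))^2\le C/n$ for every $x$. Integration over $I$ gives the first part of (2.1). For the second, take $m=\lceil n^{1/3}\rceil$ and points $x_i$ with $G(x_i)=i/m$, $0<i<m$. By monotonicity,

$$D\le1/m+\max_i|\mathbb G(x_i)-G(x_i)|.$$

The maximum has second moment at most $Cm/n=O(n^{-2/3})$. □

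**Lemma 3** *Both relations in* (2.2) *hold.*

*Proof* Since $w\to1$ pointwise, $\tau_n=E(1-w_1)=E|1-\bar W|$ tends to zero. This is the first relation. For the second, note that the variables $F(\varepsilon_j)$ are uniform on $(0,1)$, and put

$$Z(u)=n^{-1/2}\sum_{j=1}^n(1-w_j)\big(\mathbf 1[F(\varepsilon_j)\le u]-u\big),\quad0\le u\le1.$$

Let $\omega_k$ be the largest absolute increment of $Z$ over the $2^k$ dyadic intervals of length $2^{-k}$. We have $Z(0)=Z(1)=0$, and $Z(u)+n^{1/2}u$ is nondecreasing. Use binary expansions at the multiples of $2^{-\lfloor\log_2n\rfloor}$ and monotonicity between them. This gives

$$\sup_u|Z(u)|\le\sum_{1\le k\le\log_2n}\omega_k+2n^{-1/2}.$$

Lemma 1 with $N=2^k$, $V_i\le n2^{-k}$ and $\lambda=(2^k/n)^{1/2}$ yields $E\omega_k\le(k+2)2^{-k/2}$. Also, each of the $2^k$ increments is a sum of martingale differences and has second moment at most $2^{-k}\tau_n$, so that $E\omega_k^2\le\tau_n$. By dominated convergence,

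$$E\sup_u|Z(u)|\le\sum_{k\ge1}\min\big\{\tau_n^{1/2},(k+2)2^{-k/2}\big\}+2n^{-1/2}\to0.$$

With 1 in place of $1-w_j$ and of $\tau_n$, the same bound gives the familiar $\sup_t|\mathbb F(t)-F(t)|=O_p(n^{-1/2})$. The second relation now follows from the identity

$$S(t)-\bar W\,\mathbb F(t)=(1-\bar W)\big(\mathbb F(t)-F(t)\big)-n^{-1/2}Z(F(t)).\qquad□$$

## 4 Proof of (2.3) and (2.4)

It remains to study the smoother.

**Lemma 4** *With probability tending to one, $\Delta$ has a bounded second derivative on $I$. It satisfies* (2.3) *and* (2.4).

*Proof* Put

$$\mathbf e=\begin{pmatrix}1\\0\end{pmatrix},\qquad Q(u)=K(u)\begin{pmatrix}1&u\\u&u^2\end{pmatrix},\qquad\kappa(u)=Q(u)\mathbf e,\qquad\Lambda=\int Q(u)\,du.$$

The matrix $\Lambda$ is positive definite. The design matrix of the smoother and its mean are

$$\hat M(x)=\frac1h\int Q\Big(\frac{y-x}h\Big)\,d\mathbb G(y),\qquad M(x)=\int Q(u)g(x+hu)\,du.$$

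The Hölder property of $g$ and an integration by parts give, for all $x$,

$$|M(x)-g(x)\Lambda|\le Ch^\xi,\qquad|\hat M(x)-M(x)|\le CD/h,$$

$$\mathbb G([x-h,x+h])\le2h\big(g(x)+Lh^\xi+D/h\big).$$

Both $h^\xi$ and $D/h=\tilde O_p(n^{-1/12})$ are of smaller order than $1/\log n$, and hence than $\inf_Ig$. Thus $\sup_I|M/g-\Lambda|\to0$, and with probability tending to one we have

$$|M(x)^{-1}|+|\hat M(x)^{-1}|\le\frac C{g(x)},\qquad\mathbb G([x-h,x+h])\le3hg(x),\qquad x\in I. \tag{4.1}$$

The pathwise bounds below refer to this event, while expectations are unconditional. On this event $\hat r$ is uniquely defined and twice continuously differentiable near $I$. In view of (R), this proves the first assertion.

For any affine function $\ell$, substitute $X_j=\ell(X_{j-1})+(r-\ell)(X_{j-1})+\varepsilon_j$ in the normal equations. Since the smoother reproduces $\ell$, we get

$$\Delta=\ell-r+\mathbf e^\top\hat M^{-1}(A+B_\ell), \tag{4.2}$$

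where

$$A(x)=\frac1{nh}\sum_{j=1}^n\varepsilon_j\,\kappa\Big(\frac{X_{j-1}-x}h\Big),\qquad B_\ell(x)=\frac1h\int(r-\ell)(y)\,\kappa\Big(\frac{y-x}h\Big)\,d\mathbb G(y).$$

Fix $x_0\in I$ and let $\ell$ be the tangent of $r$ at $x_0$. We differentiate (4.2) at $x_0$ *with $\ell$ held fixed*, so that no third derivative of $r$ appears. Only points with $|y-x_0|\le h$ contribute to $\hat M$, $B_\ell$ and their derivatives at $x_0$. These points have $\mathbb G$-mass at most $3hg(x_0)$ and satisfy $|(r-\ell)(y)|\le Ch^2$. Hence, at $x_0$ and for $k=0,1,2$,

$$|\hat M^{(k)}|\le Cgh^{-k},\qquad|B_\ell^{(k)}|\le Cgh^{2-k},\qquad|(r-\ell)^{(k)}|\le Ch^{2-k}.$$

The formula $(\hat M^{-1})'=-\hat M^{-1}\hat M'\hat M^{-1}$, its derivative and (4.1) then give $|(\hat M^{-1})^{(k)}|\le Ch^{-k}/g$. By (4.2) and the product rule,

$$|\Delta-\mathbf e^\top\hat M^{-1}A|\le Ch^2, \tag{4.3}$$

$$h^k|\Delta^{(k)}|\le Ch^2+C\log n\sum_{i=0}^kh^i|A^{(i)}|,\quad k=0,1,2. \tag{4.4}$$

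These inequalities do not involve $\ell$, and $x_0$ was arbitrary. So they hold throughout $I$.

The summands of $A^{(i)}(x)$ are martingale differences. Therefore

$$E|h^iA^{(i)}(x)|^2=\frac{\sigma^2}{nh}\int|\kappa^{(i)}(u)|^2g(x+hu)\,du\le\frac C{nh},\quad i=0,1,2.$$

Integration over $I$ gives $h^i\|A^{(i)}\|=\tilde O_p(n^{-3/8})$. With (4.4), this proves (2.3).

We turn to (2.4). By (3.1), $E|\hat M(x)-M(x)|^2\le C/(nh^2)$, so that $\|\hat M-M\|=\tilde O_p(n^{-1/4})$. Define the nonrandom row vector $v_n=wg\,\mathbf e^\top M^{-1}$ on $I$, and set $v_n=0$ elsewhere. We combine (4.1) and (4.3) with $\int w\,dG\le1$ and the identity $\hat M^{-1}-M^{-1}=\hat M^{-1}(M-\hat M)M^{-1}$. The result is

$$\Big|\int w\Delta\,dG-\int v_nA\,dx\Big|\le Ch^2+C\log n\,\|\hat M-M\|\,\|A\|=Ch^2+\tilde O_p(n^{-5/8}).$$

This is $o_p(n^{-1/2})$ because $nh^4\to0$. Finally,

$$\int v_nA\,dx=\frac1n\sum_{j=1}^n\varepsilon_j\chi_n(X_{j-1})\quad\text{with}\quad\chi_n(y)=\int v_n(y-hu)\kappa(u)\,du.$$

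Since $\sup_I|M/g-\Lambda|\to0$, the functions $v_n$ are uniformly bounded and converge to $\mathbf e^\top\Lambda^{-1}$ uniformly on compact sets. So the functions $\chi_n$ are uniformly bounded and converge pointwise to $\mathbf e^\top\Lambda^{-1}\Lambda\mathbf e=1$. Orthogonality of martingale differences and dominated convergence give

$$nE\Big(\int v_nA\,dx-\bar\varepsilon\Big)^2=\sigma^2E\big(\chi_n(X_0)-1\big)^2\to0.$$

This proves (2.4). □
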